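# Troubleshooting with $k$ faults per action: hardness of approximation and a matching method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vomlelová and Vomlel showed that troubleshooting is NP-hard as soon as an action may solve three faults. We determine how well it can be approximated when an action may solve $k$ faults. We assume a single fault, reliable actions, no questions and no giving up, with arbitrary priors and costs. Unless NP $\subseteq$ BPP, the best ratio of a randomized polynomial algorithm is, for every sufficiently large fixed $k$,
$$4-\Theta\big((\ln k)^{3/2}/\sqrt k\big).$$
The lower bound needs only unit costs. The matching method is new. The usual updated $p/c$ rule does not reach the threshold, since its worst-case ratio is at least $4-O(\ln k/k)$.

## 1 Introduction

A troubleshooting model lists the possible *faults* of a device and the *actions* that may solve them. Vomlelová and Vomlel [16] classify such models by the number of faults per action. We ask how this number limits the quality of the strategies that can be found in polynomial time. A small example shows where the difficulty lies.

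### 1.1 Paper feed example

A printer does not pick up paper. The cause is a dirty roller (probability $0.6$), a worn roller ($0.2$) or a broken sensor ($0.2$).

| Action | Faults solved | Cost |
|---|---|---|
| $A_1$: Clean the roller | dirty roller | 7 |
| $A_2$: Replace the roller | dirty roller, worn roller | 10 |
| $A_3$: Replace the sensor | broken sensor | 20 |

The *updated $p/c$ rule* always takes the action with the highest current probability of success per unit of cost. Here it performs $A_1,A_2,A_3$, at expected cost $7+0.4\cdot10+0.2\cdot20=15$. The sequence $A_2,A_3$ costs only $14$. The attractive action $A_1$ leaves a remainder that has to be paid for later.

### 1.2 Task specification

**Definition 1** In *$k$-troubleshooting* exactly one fault is present, and it is $f$ with probability $w_f>0$. Action $A$ has cost $c_A>0$. It solves the faults of a set $\mathcal F_A$ with certainty and solves no others, where $|\mathcal F_A|\le k$. A *strategy* is a sequence of actions $\mathbf s=(A_1,A_2,\dots)$ that solves all faults, and we assume that one exists. Its *expected cost of repair* is
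$$ECR(\mathbf s)=\sum_t c_{A_t}\cdot w(\text{faults not solved by }A_1,\dots,A_{t-1}).$$

The minimum is denoted by $ECR^\star$. A randomized algorithm has *ratio* $r$ if the expected ECR of its output is always at most $r\cdot ECR^\star$. Ratios do not change when all $w_f$ are scaled, so we allow unnormalized weights. We write $H_n=\sum_{i\le n}1/i$ and
$$\delta=\frac{(\ln k)^{3/2}}{\sqrt k}.$$
In Sections 2 and 3, $k$ is fixed and sufficiently large. All implied constants are absolute, and $o(\cdot)$ refers to $k\to\infty$.

### 1.3 Known results

Vomlelová and Vomlel [16] prove NP-hardness for $k=3$. They solve the case $k=2$ by matching when priors and costs are uniform.

Without a bound on $k$, the task is weighted *min-sum set cover*. The greedy rule has ratio 4 [6, 9, 11], and Feige, Lovász and Tetali [6] proved that ratio $4-\varepsilon$ is NP-hard. Lín [10] carried this over to troubleshooting. Bansal, Batra, Farhadi and Tetali [2] obtained ratio 4 by rounding a linear program. These results identify the limit 4 but not the dependence on $k$. We know of no earlier result that determines it.

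In Section 2 we show that ratio $4-C\delta$ is out of reach unless NP $\subseteq$ BPP. In Section 3 we achieve ratio $4-c\delta$. Here $C$ and $c$ are positive absolute constants. Section 4 treats the $p/c$ rule.

## 2 Complexity of approximation

We reduce from the following problem.

> **Label cover:** We are given a biregular bipartite graph with parts $V,W$, alphabets $\Sigma,\Sigma'$ and a map $\pi_e:\Sigma\to\Sigma'$ for each edge $e$. A labeling $\lambda$ satisfies $e=(v,z)$ if $\pi_e(\lambda(v))=\lambda(z)$. In a *yes-instance* some labeling satisfies all edges. In a *no-instance* none satisfies more than a fraction $\varepsilon$. For every fixed $\varepsilon\in(0,1/2)$ it is NP-hard to distinguish the two, with alphabets of size $\varepsilon^{-O(1)}$ ([1, 14]; see [5] for regularity).

The reduction uses a covering construction in the style of Feige [5], random sparsification as in Trevisan [15], and the copies with weights $i^{-2}$ from [6]. The new step is Lemma 2. It controls the sampling error along a whole sequence at once, which gives the correct power of the logarithm.

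### 2.1 Reduction

Take $\varepsilon=k^{-9}$ and put $n=|V|$. By taking disjoint copies we may assume that $n$ is a multiple of $k$ and as large as we need, in particular $n\ge|\Sigma|$.

- The actions are the pairs $(v,a)\in V\times\Sigma$. Each has cost 1.
- A random *type* consists of a uniform vertex $z\in W$, independent uniform edges $e_i=(v_i,z)$ at $z$ for $i=1,\dots,k$, and a uniform map $\varphi:\Sigma'\to\{1,\dots,k\}$.
- Action $(v,a)$ solves this type if $v_i=v$ and $\varphi(\pi_{e_i}(a))=i$ for some $i$.
- We create a Poisson number of faults, with mean $N=nk/2$, and give them independent random types.
- We delete every fault solved by an action that solves more than $k$ of the created faults.

We call the resulting model the *block*.

In a yes-instance the $n$ actions $(v,\lambda(v))$ solve every type: take $i=\varphi(\lambda(z))$. There are polynomially many types. If some type is solved by no action, we answer "no" at once, so assume this does not happen.

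An action solves a random type with probability at most $1/n$, and a type is solved by at most $k|\Sigma|$ actions. The expected number of deleted faults is therefore at most
$$Nk|\Sigma|\Pr[\mathrm{Poisson}(k/2)\ge k]\le n/100.$$
By the Markov and Chebyshev inequalities, with probability at least $0.98$,
$$\text{at most }N+n\text{ faults are created and at most }n\text{ are deleted.}\tag{1}$$

### 2.2 Single fault

We need two lemmas about no-instances.

**Lemma 1** *In a no-instance, any $xn$ actions leave a random type unsolved with probability at least $e^{-x}-3/k$.*

*Proof.* We may assume $x\le\ln k$. Let $L_v$ be the set of labels chosen at $v$, and put $Y_i=\pi_{e_i}(L_{v_i})$. If the $Y_i$ are disjoint, the type is unsolved with conditional probability at least $(1-1/k)^{\sum_i|L_{v_i}|}$. By Jensen's inequality, the mean of this expression is at least $(1-1/k)^{kx}\ge e^{-x}-1/k$.

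It remains to bound the probability that two of the $Y_i$ meet. Some $|L_{v_i}|$ exceeds $k^3$ with probability at most $x/k^2\le1/k$. Let $q$ be the probability that $Y_1$ meets $Y_2$ and $|L_{v_1}|,|L_{v_2}|\le k^3$. Label each $v$ by a random member of $L_v$. Independently, label each $z$ by choosing a random edge $e_2$ at $z$ and a random member of $Y_2$. Use arbitrary labels when these sets are empty. In expectation this satisfies a fraction at least $q/k^6$ of the edges, so $q\le k^{-3}$. A union bound over the pairs completes the proof. □

An *assignment* maps each fault of the block to an action that solves it. Its *value* is $\sum_A\sqrt{n_A}$, where $n_A$ is the number of faults mapped to $A$. Let $Q$ be the minimum value.

**Lemma 2** *In a no-instance, with probability at least $0.9$, (1) holds and $Q\ge(2-O(\delta))\sqrt{nN}$.*

*Proof.* Put $\beta=n/k$ and $\theta=C_1\beta\ln k$, where $C_1$ is a large constant. A *batch* is a set of $\beta$ actions.

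*Sampling error.* A list of $r\ge0$ batches divides the types into $r+1$ cells. Cell $s\le r$ contains the types first solved by batch $s$, and cell $\infty$ contains the rest. The numbers $N_s$ of created faults in the cells are independent Poisson variables. Let $a_s$ be their means, and put $D_s=(\sqrt{a_s}-\sqrt{N_s})^+$.

For $0\le b\le a$, the Chernoff bound gives
$$\Pr[\mathrm{Poisson}(a)\le b]\le e^{-(a-b-b\ln(a/b))}\le e^{-(\sqrt a-\sqrt b)^2}.$$
Hence $\mathbb E e^{D_s^2/2}\le2$, and the inequality
$$D_\infty^2+\sum_{s\le r}D_s^2\le(r+1)\theta/4\tag{2}$$
fails with probability at most $(2e^{-\theta/8})^{r+1}$. There are at most $(ek|\Sigma|)^{\beta r}$ lists of length $r$. So with probability at least $0.99$, (2) holds for all lists of all lengths. Assume this and (1).

*From assignments to batches.* Restoring the deleted faults raises $Q$ by at most $n$. Take a minimum assignment of all created faults, and order the actions by nonincreasing $n_A$. Each fault is assigned to the first action that solves it, since otherwise moving it there would reduce the value, by strict concavity.

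Cut this order into batches, and let $N_1\ge N_2\ge\cdots$ be their numbers of faults. Every action in batch $s$ has $n_A\ge N_{s+1}/\beta$. Also $\sqrt{\beta N_1}\le n$. Thus
$$Q\ge\sqrt\beta\sum_s\sqrt{N_s}-2n.\tag{3}$$

*From counts to means.* Let $r$ be the number of batches with $N_s\ge\theta$, and consider the list of these batches. Define
$$\chi(a)=\frac14\int_\theta^\infty\min(a,y)\,y^{-3/2}dy=\begin{cases}a/(2\sqrt\theta)&a\le\theta,\\ \sqrt a-\sqrt\theta/2&a\ge\theta.\end{cases}$$
For $s\le r$,
$$\sqrt{N_s}\ge\max(\sqrt\theta,\sqrt{a_s}-D_s)\ge\chi(a_s)+\frac{\sqrt\theta}2-D_s\ge\chi(a_s)+\frac{\sqrt\theta}4-\frac{D_s^2}{\sqrt\theta}.$$
The later batches satisfy $\sum_{s>r}\sqrt{N_s}\ge N_\infty/\sqrt\theta\ge(a_\infty/2-D_\infty^2)/\sqrt\theta$. Adding these bounds and using (2), we get
$$\sum_s\sqrt{N_s}\ge\frac14\int_\theta^\infty\Big(a_\infty+\sum_{s\le r}\min(a_s,y)\Big)y^{-3/2}dy-\frac{\sqrt\theta}4.\tag{4}$$

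*The integral.* Fix $y$ and put $u=yk/N$. Suppose that $xk$ of the $r$ batches have $a_s>y$. They contain $xn$ actions, and the types they leave unsolved lie in the other cells. By Lemma 1, the bracket in (4) is at least
$$N(e^{-x}+ux-3/k)\ge N(\psi(u)-3/k),$$
where $\psi(u)=u(1+\ln(1/u))$ for $u\le1$ and $\psi(u)=1$ otherwise.

We have $\int_0^\infty\psi(u)u^{-3/2}du=8$. The lower limit $y=\theta$ corresponds to $u_0=2C_1\ln k/k$. So the integral term of (4) is at least
$$\frac{\sqrt{Nk}}4\Big(8-O\big(\sqrt{u_0}\ln(1/u_0)\big)-\frac6{k\sqrt{u_0}}\Big)=(2-O(\delta))\sqrt{Nk}.$$
Substitute this into (3). The remaining terms are $O(n)=O(\delta\sqrt{nN})$. □

**Theorem 1** *There is a constant $C$ such that, for every sufficiently large fixed $k$, no randomized polynomial algorithm for $k$-troubleshooting has ratio $4-C\delta$, unless NP $\subseteq$ BPP. This holds even if all actions have cost 1.*

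*Proof.* Take $M=n^k$ disjoint copies of the block. Give each fault of copy $i$ the weight $i^{-2}$.

In a yes-instance we treat the copies in order, with $n$ actions each. Under (1) this shows
$$ECR^\star\le K_0:=(N+n)\,nH_M.$$

In a no-instance, take any strategy without repeated actions. Let $p_t$ be the weight newly solved in step $t$. The strategy defines an assignment in every copy, so $\sum_t\sqrt{p_t}\ge QH_M$. By the Cauchy–Schwarz inequality,
$$ECR=\sum_t t\,p_t\ge\frac{Q^2H_M^2}{H_{Mn|\Sigma|}}.$$
Here $H_{Mn|\Sigma|}\le H_M+2\ln n\le(1+2/k)H_M$. Lemma 2 now gives $ECR^\star\ge(4-C'\delta)K_0$ with probability at least $0.9$, for a constant $C'$.

Suppose an algorithm has ratio $4-2C'\delta$. When $ECR^\star\le K_0$, Markov's inequality shows that its output costs less than $(4-C'\delta)K_0$ with probability $\Omega(\delta)$. Running it $O(1/\delta)$ times decides label cover with bounded error. □

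### 2.3 Independent faults

Theorem 1 also holds in the model of [16] with independent faults, conditioned on the device being faulty. Normalize the weights and let fault $f$ occur with probability $w_f/k$. A set of weight $W$ then contains a present fault with probability between $(1-1/k)W/k$ and $W/k$. Every ECR therefore changes by a factor $1+O(1/k)$, which the constant $C$ absorbs.

## 3 A matching approximative method

We solve a linear program and draw actions at random with the rates of [2]. This gives ratio 4. We then *tilt* the rates towards actions whose faults have been missed more often than expected. Advantages of order $1/\sqrt{\text{degree}}$ over a random choice are known for some constraint satisfaction problems [3]. Here we must collect such an advantage over $\Theta(\ln k)$ time scales.

### 3.1 Linear program

Let $\mathcal T$ be the geometric grid with quotient $1+1/k$ that starts at $\min_Ac_A/k$ and ends on reaching or passing $\sum_Ac_A$. A *job* $j$ consists of an action $A$, a nonempty subset of $\mathcal F_A$, and a time $\tau_j\in\mathcal T$. We put $c_j=c_A$ and also write $j$ for the subset. Let $x\ge0$ be an optimal solution of
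$$LP=\min\sum_jw(j)\,(\tau_j+c_j/2)\,x_j,$$
$$\sum_{j\ni f}x_j=1\ \text{ for all }f,\qquad\sum_{j:\tau_j\le t}c_jx_j\le t\ \text{ for all }t\in\mathcal T.$$
The last constraint then holds for all $t>0$.

To compare $LP$ with $ECR^\star$ we use mean busy times, as is usual in scheduling. Lay out an optimal strategy on the time axis, giving each action an interval of length equal to its cost. Associate with each action the faults it newly solves, and a uniform time from its interval rounded up to $\mathcal T$. The probabilities of the resulting jobs form a feasible solution. Thus
$$LP\le(1+2/k)\,ECR^\star.\tag{5}$$

For each $f$, the numbers $x_j$ with $j\ni f$ form a probability distribution. Write $\mathbb E_f$ for its expectation, and put $\bar\tau_f=\mathbb E_f\tau$ and $\bar c_f=\mathbb E_fc$. Then $LP=\sum_fw_f(\bar\tau_f+\bar c_f/2)$.

### 3.2 Plain drawing

We draw jobs in continuous time and perform their actions in the order drawn, omitting repetitions. Let $U_t$ be the set of faults contained in no job drawn before time $t$, and let $P_f(t)=\Pr[f\in U_t]$. A draw of $j$ at time $t$ contributes at most $c_jw(U_t)$ to the ECR. If $j$ is drawn at rate $r_j(t)$, which may depend on the past, then
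$$\mathbb E\,ECR\le\mathbb E\int_0^\infty w(U_t)\sum_jc_jr_j(t)\,dt.\tag{6}$$

*Plain drawing* uses independent Poisson processes, with $r_j(t)=2x_j/t$ for $t\ge\tau_j$ and rate zero before. In this case $P_f(t)$ equals
$$S_f(t)=\exp(2\,\mathbb E_f\ln Y_t),\qquad Y_t=\min(1,\tau/t).$$
The function $S_f(t)$ is nonincreasing, while $t^2S_f(t)$ is nondecreasing. Put $\sigma_f=2\bar\tau_f-\int_0^\infty S_f$. For plain drawing, (6) gives
$$\mathbb E\,ECR\le4LP-2\sum_fw_f(\sigma_f+\bar c_f).\tag{7}$$

Set $\omega=(\ln k)^2/\sqrt k$ and $\eta=(\ln k)^4/\sqrt k$. Let $T_i=t_04^i$ for $i\in\mathbb Z$, where $t_0\in\{1,2\}$ is chosen below. Job $j$ has *class* $i$ if $T_{i-1}<\tau_j\le T_i$. Let $\mathcal J_i$ consist of the jobs of class $i$ with $c_j\le\eta\tau_j$, and put
$$\mu_i(f)=\sum_{j\in\mathcal J_i,\ j\ni f}x_j.$$

**Lemma 3** *Either plain drawing gives $\mathbb E\,ECR\le(4-\omega/2)LP$, or we can choose $t_0$ and a set of faults, called* regular, *with $\sum_{f\text{ regular}}w_f\bar\tau_f\ge LP/3$, such that each regular $f$ has a class $i$ with the following properties:*

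1. *$\bar\tau_f\le T_i\le4\bar\tau_f$ and $S_f(T_i)=\Omega(1)$.*
2. *The jobs $j\ni f$ of other classes have $\sum x_j=O(\omega)$.*
3. *$\mu_i(f)\ge1-1/\ln k$.*

*Proof.* For $\tau\le\tau'$,
$$\int_0^\infty\min(1,\tau/t)\min(1,\tau'/t)\,dt=\tau\big(2+\ln(\tau'/\tau)\big)\le2\sqrt{\tau\tau'}.$$
Since $S_f(t)\le(\mathbb E_fY_t)^2$, it follows that
$$\sigma_f\ge2\bar\tau_f-2(\mathbb E_f\sqrt\tau)^2\ge\mathbb E_f(\sqrt\tau-\sqrt{\bar\tau_f})^2.\tag{8}$$

By (7), we may assume $\sum_f w_f(\sigma_f+\bar c_f)<\omega LP/4$. Then $\sum_f w_f\bar\tau_f\ge(1-\omega)LP$, and the faults with $\sigma_f+\bar c_f>\omega\bar\tau_f$ contribute at most $LP/4$ to this sum. Discard them.

The interval $I_f=[\bar\tau_f/1.2,\,1.2\bar\tau_f]$ contains at most one power of 2. So for at least one choice of $t_0$ it lies inside some $(T_{i-1},T_i]$. Choose $t_0$ so that the remaining faults with this property contribute at least $LP/3$. These are the regular faults.

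For a regular $f$, (8) and Markov's inequality show that $\tau\notin I_f$ has probability $O(\omega)$. This is property 2. The jobs $j\ni f$ of class $i$ outside $\mathcal J_i$ have total mass at most $4\omega/\eta=4/(\ln k)^2$, which gives property 3.

Finally, $\sigma_f=\int(\mathbb E_fY_t^2-S_f(t))\,dt$, and the integrand is nonnegative. On $[\bar\tau_f,2\bar\tau_f]$ we have $\mathbb E_fY_t^2\ge1/6$. Hence $S_f(\bar\tau_f)\ge1/6-\omega$, and $S_f(T_i)\ge S_f(\bar\tau_f)/16$. □

From now on we assume the second alternative.

### 3.3 Tilting

A *window* is an interval $[T,4T)$ with $T=T_l$ for some $l$. To *tilt* a class $i\le l$ in this window is to multiply the rate of each $j\in\mathcal J_i$ by $1+h_j$ during $[2T,4T)$. The numbers $h_j\ge-1$ may depend on $U_T$, on the draws from $\mathcal J_i$ during $[T,2T)$, and on fresh randomness private to this class.

Fix such a window and class, and condition on the past up to $T$. For a set $D$ of one or two faults, let $X_D$ indicate that no job of $\mathcal J_i$ meeting $D$ is drawn during $[T,2T)$. Put
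$$\Delta_D=\sum_{j\in\mathcal J_i,\ j\cap D\ne\emptyset}x_jh_j,\qquad K=\sum_{j\in\mathcal J_i}c_jx_jh_j.$$
We write $X_f$ and $\Delta_f$ when $D=\{f\}$. Note that $\mathbb EX_f=4^{-\mu_i(f)}$, $\mathbb EX_D\ge1/16$ and $\Delta_D\ge-2$.

Let $t\in[2T,4T]$ and $s=2\ln(t/2T)\in[0,\ln4]$. Given $D\subseteq U_T$, the tilt multiplies the probability of $D\subseteq U_t$ by
$$\Phi_D(s)=\mathbb E[e^{-s\Delta_D}\mid X_D=1]=1-s\,\frac{\mathbb E[X_D\Delta_D]}{\mathbb EX_D}+O(s^2\,\mathbb E\Delta_D^2).\tag{9}$$
The factors of different classes multiply, by conditional independence.

Tilting also changes the rate of spending. With unconditional expectations, (6) gives
$$\mathbb E\,ECR\le2\sum_fw_f\int_0^\infty P_f+Err,\qquad Err=\sum\int_{2T}^{4T}\frac2t\,\mathbb E[w(U_t)K]\,dt.\tag{10}$$
The last sum is over all windows and the classes tilted in them.

**Lemma 4** *Let $\varepsilon_0,\varepsilon_1,\dots\ge0$ have sum at most 1. For $T=T_l$ put $\varepsilon_{f,T}=\sum_{i\le l}\mu_i(f)\varepsilon_{l-i}$. Suppose that, for every $f$ and every window, the product of the factors $\Phi_f(s)$ is at most $e^{\varepsilon_{f,T}}$ for all $s$. Suppose also that at $s=\ln4$ it is at most $e^{\varepsilon_{f,T}}-\gamma_{f,T}$, where $\gamma_{f,T}\ge0$ may depend on $U_T$. Then*
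$$\mathbb E\,ECR\le4LP\Big(1+\sum_a4^{-a}\varepsilon_a\Big)-\frac12Gain+Err,$$
*where $Gain=\sum_TT\ \mathbb E\sum_{f\in U_T}w_f\gamma_{f,T}$. Moreover, $\sum_TT\,\mathbb Ew(U_T)=O(LP)$.*

*Proof.* Fix $f$ and put $g_T=\mathbb E[\mathbf 1_{f\in U_T}\gamma_{f,T}]$. Induction over the windows gives
$$\frac{P_f(t)}{S_f(t)}\le\exp\Big(\sum_{T\le t}\varepsilon_{f,T}\Big)-\sum_{T:\,4T\le t}\frac{g_T}{S_f(T)}.$$
The exponent is at most $\mathbb E_f\sum_{a:\,4^a\tau\le t}\varepsilon_a$. By Jensen's inequality, the exponential multiplied by $S_f(t)$ is at most
$$\mathbb E_f\Big[Y_t^2\Big(1+2\sum_{a:\,4^a\tau\le t}\varepsilon_a\Big)\Big].$$
Also $\int_{4T}^\infty S_f(t)/S_f(T)\,dt\ge T/4$. Therefore
$$\int_0^\infty P_f\le2\bar\tau_f\Big(1+\sum_a4^{-a}\varepsilon_a\Big)-\frac14\sum_TTg_T.$$
The first claim follows from (10). The second follows from $\sum_TTP_f(T)\le\frac43\int P_f$. □

Which tilt is useful depends on how the jobs overlap. With all jobs taken from $\mathcal J_i$, define
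$$\kappa(f,g)=\sum_{j\ni f,g}x_j,\qquad\Gamma(f)=\sum_{r=1}^{12}\ \sum_{j_1,\dots,j_{r+1}\ni f}x_{j_1}\cdots x_{j_{r+1}}\frac{|j_1\cap\dots\cap j_{r+1}|}{\sqrt{|j_1\cap\dots\cap j_r|}}.$$
We suppress the dependence on $i$. The term $r=1$ shows that
$$\sum_g\kappa(f,g)^2\le\sqrt k\,\Gamma(f).\tag{11}$$

**Definition 2** Put $\Lambda=k^{1/10000}$. A regular fault $f$ is *crowded* if $\Gamma(f)\ge\Lambda$ in its own class. Otherwise it is *sparse*.

One of the two kinds contributes at least $LP/6$ to $\sum_f w_f\bar\tau_f$.

### 3.4 Crowded faults

Here we exploit intersections of many jobs. Large uniformity plays a related role in the work of Janzer and Portier on hypergraph cuts [8].

**Lemma 5** *If the crowded faults contribute at least $LP/6$, there is a tilting with $\mathbb E\,ECR\le(4-\delta)LP$.*

*Proof.* Tilt each class $i$ once, in the window $T=T_i$.

*The tilt.* Generate the draws from $\mathcal J_i$ in $[T,2T)$ as follows. Form a family $\mathcal P$ containing independent Poisson numbers of copies of the jobs $j$, with means $2x_j\ln4$. Give each member $p$ an independent uniform sign $\xi_p$. The members with sign $-1$ are the draws, and the others are private randomness. Let $\mathcal P_f$ consist of the members containing $f$, and put $\nu_f=|\mathcal P_f|$.

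Let $I$ range over the subsets of $\mathcal P$ with $1\le|I|\le12$ whose jobs have a nonempty intersection $E_I$. Define
$$L_j=\sum_I\frac{|j\cap E_I|}{\sqrt{k|E_I|}}\prod_{p\in I}\xi_p.$$
For numbers $y_j\ge0$, write $y(g)=\sum_{j\ni g}y_j$ and $L_y=\sum_jy_jL_j$. The coefficient of $I$ in $L_y$ is $\sum_{g\in E_I}y(g)/\sqrt{k|E_I|}$. Orthogonality and Cauchy–Schwarz give
$$\mathbb E[L_y^2\mid\mathcal P]\le\frac1k\sum_g\nu_g^{12}\,y(g)^2.\tag{12}$$
Since $X_f=\prod_{p\in\mathcal P_f}(1+\xi_p)/2$, we also have
$$\mathbb E[X_fL_y\mid\mathcal P]=2^{-\nu_f}\sum_{I\subseteq\mathcal P_f}\frac{\sum_{g\in E_I}y(g)}{\sqrt{k|E_I|}}.\tag{13}$$

A polynomial $L$ of degree at most 12 in independent uniform signs satisfies $\|L\|_q\le q^6\|L\|_2$ for $q\ge2$ [13, Theorem 9.21]. Each $\nu_g$ is Poisson with bounded mean, so $\|\nu_g\|_q=O(q)$. Together with (12), this gives $\|L_j\|_q=O(q^{12})$.

Put $\alpha=(\ln k)^{-13}$, and let $h_j$ be $\alpha L_j$ truncated to $[-1,1]$. Taking $q=\ln k$, we obtain
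$$\mathbb E(h_j-\alpha L_j)^2\le\mathbb E|\alpha L_j|^q\le k^{-20}.\tag{14}$$

*Survival.* Let $f$ be any fault, and take $y_j=x_j\mathbf 1_{f\in j}$, so that $y(g)=\kappa(f,g)$. Keeping only the term $I=\mathcal P_f$ in (13) gives $\mathbb E[X_fL_y]=\Omega(\Gamma(f)/\sqrt k)$. By (11) and (12), $\mathbb EL_y^2=O(\Gamma(f)/\sqrt k)$. By (14), $\|\Delta_f-\alpha L_y\|_2\le k^{-10}\mu_i(f)$.

Since $\alpha=o(1)$, formula (9) shows that Lemma 4 applies with
$$\varepsilon_0=k^{-9},\qquad\varepsilon_a=0\ \ (a>0),\qquad\gamma_{f,T}=c_0\,\alpha\,\Gamma(f)/\sqrt k$$
for a constant $c_0>0$. We also have $\mathbb E\Delta_f^2=O(\alpha\gamma_{f,T}+\eta)$.

*Spending.* Now take $y_j=c_jx_j$. Then $y(g)\le\eta T$ and $\sum_gy(g)\le kT$. From (12)–(14) we get $\mathbb EK^2=O(\eta T^2)$ and $|\mathbb E[X_fK]|=O(\eta T)$. The tilt is independent of $U_T$, so
$$\begin{aligned}\mathbb E[\mathbf 1_{f\in U_t}K]&=P_f(T)\frac{S_f(t)}{S_f(T)}\,\mathbb E[Ke^{-s\Delta_f}\mid X_f=1]\\&\le O(P_f(T))\,\big(|\mathbb E[X_fK]|+\mathbb E|K\Delta_f|\big)\\&\le O(TP_f(T))\,(\eta+\alpha\gamma_{f,T}).\end{aligned}$$
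The last step uses $|K\Delta_f|\le K^2/T+T\Delta_f^2$. Thus $Err\le O(\eta LP+\alpha\,Gain)$.

*Gain.* No rate is more than doubled, so $P_f\ge S_f^2$. By Lemma 3, the crowded faults give $Gain=\Omega(\alpha\Lambda LP/\sqrt k)$. Both $\eta$ and $\delta$ are $o(\alpha\Lambda/\sqrt k)$, and Lemma 4 completes the proof. □

### 3.5 Sparse faults

Put $b=k^{1/2000}$ and $\rho=k^{-0.06}$. We first show that a sparse fault shares its jobs with few other faults.

**Lemma 6** *If $f$ is sparse, then at most $b$ faults $g$ have $\kappa(f,g)\ge1/4$, and at most $k^{0.63}$ have $\kappa(f,g)\ge\rho$.*

*Proof.* The second claim follows from (11). For the first, choose 13 independent jobs of $\mathcal J_i$ containing $f$, with probabilities $x_j/\mu_i(f)$. Let $n_r$ be the size of the intersection of the first $r$ jobs.

Since $\mu_i(f)^{13}\ge1/2$, we have $\mathbb E[n_{r+1}/\sqrt{n_r}]\le2\Lambda$ for $r\le12$. By Cauchy–Schwarz,
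$$(\mathbb E\sqrt{n_{r+1}})^2\le2\Lambda\,\mathbb E\sqrt{n_r}.$$
Starting from $n_1\le k$, we get $\mathbb E\sqrt{n_{13}}\le2\Lambda k^{2^{-13}}$.

Suppose that $b'$ faults have $\kappa(f,g)\ge1/4$, and let $Z$ count those lying in all 13 jobs. Then $\mathbb E\sqrt{n_{13}}\ge\mathbb EZ/\sqrt{b'}\ge4^{-13}\sqrt{b'}$. Hence $b'=O(\Lambda^2k^{2^{-12}})\le b$. □

Random variables are *associated* if any two nondecreasing functions of them have nonnegative covariance. The variables $X_f$ are nondecreasing functions of the independent indicators "job $j$ is not drawn". They are therefore associated, by Harris's inequality [7]. The next lemma constructs the tilt of one job.

**Lemma 7** *Let $m$ be large and $d\le m$. Let $X_1,\dots,X_d$ be associated $\{0,1\}$-variables with means in $[1/4,1/2]$, and let $w_1\ge\dots\ge w_d>0$. There is a nondecreasing function $h\ge-1$ on $\{0,1\}^d$ with $\mathbb Eh(X)=0$, which changes by at most $m^{-2/5}$ when one coordinate changes, and which satisfies*
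$$\sum_lw_l\,\mathbb E[X_lh(X)]=\Omega\big(\sqrt{\ln m/m}\big)\sum_lw_l.$$

*Proof.* Fix $n\le d$ and put $Z=\sum_{l\le n}(X_l-\mathbb EX_l)$. Let $Z^*$ be the corresponding sum of independent variables with the same marginals.

For convex $\varphi$ we have $\mathbb E\varphi(Z)\ge\mathbb E\varphi(Z^*)$ [4]. Indeed,
$$\varphi(Y+X_n)=\varphi(Y)+X_n\big(\varphi(Y+1)-\varphi(Y)\big),$$
and the last bracket is nondecreasing in $Y$. So replacing $X_n$ by an independent copy cannot raise the expectation. Now average over this copy and use induction.

Put $r_n=\min(n,\lfloor c_1\ln m\rfloor)$, and split $Z^*$ into $r_n$ groups of at least $n/(2r_n)$ terms. A group of $s$ terms has mean zero, variance $\Theta(s)$ and fourth moment $O(s^2)$. By the Hölder and Paley–Zygmund inequalities, its sum is at least $\Omega(\sqrt s)$ with probability $\Omega(1)$. For small enough constants $c_1,c_2>0$ we therefore have
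$$\Pr[Z^*\ge2z_n]\ge p:=m^{-1/50},\qquad\text{where }z_n=c_2\sqrt{nr_n}.$$

Let $F=\min(1,(2Z/z_n-1)^+)$. Then $\mathbb E[ZF]\ge z_n\mathbb EF/2$, and also $\mathbb E[ZF]\ge\mathbb E(Z-z_n)^+\ge z_np$. With $\zeta=m^{0.45}$, define
$$h^{(n)}=\min(1,z_n/\zeta)\cdot\frac{F-\mathbb EF}{\max(\mathbb EF,p)}.$$
This function is nondecreasing, centered and at least $-1$. One coordinate changes it by at most $2/(p\zeta)\le m^{-2/5}$. It satisfies
$$\mathbb E[Zh^{(n)}]\ge v_n:=\tfrac12\min(z_n,z_n^2/\zeta).$$
All $\mathbb E[X_lh^{(n)}]$ are nonnegative, so $\sum_lw_l\mathbb E[X_lh^{(n)}]\ge w_nv_n$.

Take $h=h^{(n)}$ for the $n$ that maximizes $w_nv_n$. Then $\sum_lw_l\le w_nv_n\sum_l1/v_l$, and
$$\sum_l1/v_l=O\big(\ln m+\sqrt{m/\ln m}+\zeta\ln m\big)=O\big(\sqrt{m/\ln m}\big).\qquad\square$$

**Lemma 8** *If the sparse faults contribute at least $LP/6$, there is a tilting with $\mathbb E\,ECR\le(4-\Omega(\delta))LP$.*

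*Proof.* Put $m_a=C_2k\,16^{-a}$, where $C_2$ is a large constant. Let $\mathcal A$ be the set of integers $a$ with $k^{0.01}\le m_a\le k^{0.02}$, so that $|\mathcal A|=\Theta(\ln k)$. We tilt class $i$ in every window $T=T_{i+a}$ with $a\in\mathcal A$. For one such window write $m=m_a$ and $u=16^{-a}$. Note that
$$\rho\le m^{-3},\qquad b\le m^{1/20},\qquad1/k\le u\le k^{-0.98}.$$

*The tilt.* Let $G_i$ be the set of sparse faults of class $i$. Let $R$ consist of those $f\in G_i\cap U_T$ for which no $g\in G_i\cap U_T$ has $\rho\le\kappa(f,g)<1/4$. By Lemma 6, each $f\in R$ has $\kappa(f,g)<\rho$ for all but at most $b$ faults $g\in R$.

Call $j\in\mathcal J_i$ *active* if $1\le|j\cap R|\le m$. For an active job, obtain $h_j$ from Lemma 7, applied to $(X_f)_{f\in j\cap R}$ and the weights $w_f$. For other jobs put $h_j=0$.

*Variances.* Condition on the past up to $T$. Let $y_j\ge0$ be supported on active jobs, and again put $y(g)=\sum_{j\ni g}y_j$. Let
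$$H=\sum_jy_jh_j,\qquad V=m^{-2/5}\sum_{g\in R}y(g)X_g.$$
Both $V+H$ and $V-H$ are nondecreasing, so $\mathbb EH^2\le\operatorname{Var}V$. This comparison is due to Newman [12].

We have $\operatorname{Cov}(X_g,X_{g'})\le4^{\kappa(g,g')}-1\le3\kappa(g,g')$ and $\sum_{g\in R}y(g)\le m\sum_jy_j$. Separating the pairs with $\kappa<\rho$ from the others gives
$$\mathbb EH^2\le3m^{-4/5}\Big(\frac1m\Big(\sum_jy_j\Big)^2+b\sum_{g\in R}y(g)^2\Big).\tag{15}$$

For $y_j=c_jx_j$ on active jobs, we have $\sum_jy_j\le T_i$ and $\sum_{g\in R}y(g)^2\le\eta mT_i^2$. Since $b\eta m\le1/m$, (15) yields
$$\mathbb E|K|=O(m^{-9/10}T_i)=O(m^{-2/5}T/\sqrt k).\tag{16}$$

Next let $f$ be any fault, put $\mu=\mu_i(f)$, and take $y_j=x_j$ on the active jobs containing $f$. Write $y(g,g')=\sum_{j\ni g,g'}y_j$ and
$$B=\sum_{g\in R}y(g)^2=\sum_{j,j'}y_jy_{j'}|j\cap j'\cap R|.$$
We have $y(g,g')\le\min(\kappa(g,g'),y(g))$ and $\sum_{g,g'\in R}y(g,g')\le m^2$. By Cauchy–Schwarz,
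$$B^2\le\mu^2\sum_{j,j'}y_jy_{j'}|j\cap j'\cap R|^2=\mu^2\sum_{g,g'\in R}y(g,g')^2\le\mu^2(\rho m^2+bB).$$
Hence $B\le2b\mu$, and (15) gives
$$\mathbb E\Delta_f^2=O(m^{-3/4}\mu_i(f)).\tag{17}$$

*Losses.* By association, $\mathbb E[X_f\Delta_f]\ge0$ for every $f$. By (9) and (17), Lemma 4 applies with $\varepsilon_a=O(m_a^{-3/4})$ for $a\in\mathcal A$ and $\varepsilon_a=0$ otherwise. We take $\gamma_{f,T}=\mathbb E[X_f\Delta_f\mid U_T]$ if $f$ belongs to the set $R$ of its own class, and $\gamma_{f,T}=0$ otherwise.

Since $4^{-a}\le\sqrt{m_a/k}$, we have $\sum_a4^{-a}\varepsilon_a=o(1/\sqrt k)$. From (16) and $w(U_t)\le w(U_T)$ we get $|Err|=o(LP/\sqrt k)$. It remains to prove $Gain=\Omega(\delta LP)$.

*Survival of sparse faults.* Let $D=\{f,g\}\subseteq G_i$, where $f=g$ is allowed. We claim that all the tilts together change $\Pr[D\subseteq U_T]$ by a factor $1+o(1)$.

For class $i$, the $h_j$ have nonnegative covariances, so $\mathbb E\Delta_D^2\le\mathbb E(\Delta_f+\Delta_g)^2$. Its factors (9) are thus $1+O(m_a^{-3/8})$, whatever the past, and their product is $1+o(1)$. The jobs of other classes meeting $D$ have mass $O(\omega)$. Each is tilted in $O(\ln k)$ windows, with $|h_j|\le k^{0.02}$. Their total effect is a factor $\exp(O(\omega k^{0.02}\ln k))=1+o(1)$. This proves the claim.

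Under plain drawing, $S_f(T)\ge uS_f(T_i)$, and $D\subseteq U_T$ has probability at most $u^{\mu_i(f)+\mu_i(g)-\kappa(f,g)}$. By Lemma 3 and the claim,
$$P_f(T)=\Theta(u),\qquad\Pr[f,g\in U_T]=O(u^{2-\kappa(f,g)}).$$
Lemma 6 now gives $\Pr[f\in U_T\setminus R]=O(k^{0.63}u^{7/4})=o(u)$. For a job $j\in\mathcal J_i$ containing $f$,
$$\mathbb E\big[\mathbf 1_{f\in R}\,|j\cap R|\big]=O(bu+ku^{2-\rho})=O(um/C_2),$$
with an implied constant independent of $C_2$. Fix $C_2$ large enough. Markov's inequality then yields
$$\Pr[f\in R\text{ and }j\text{ is active}]=\Omega(u).\tag{18}$$

*Gain.* By Lemma 7,
$$\sum_{f\in R}w_f\gamma_{f,T}=\Omega\big(\sqrt{\ln m/m}\big)\sum_{j\text{ active}}x_j\,w(j\cap R).$$
By (18), the pair $(i,a)$ therefore contributes to $Gain$ at least
$$\Omega\big(Tu\sqrt{\ln m/m}\big)\,w(G_i)=\Omega\big(\sqrt{\ln k/k}\big)\,T_i\,w(G_i).$$
This bound does not depend on $a$. There are $\Theta(\ln k)$ values of $a$, and $\sum_iT_iw(G_i)\ge LP/6$. Hence $Gain=\Omega(\delta LP)$. □

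### 3.6 The method

**Theorem 2** *There is a constant $c>0$ such that, for every sufficiently large fixed $k$, $k$-troubleshooting has a randomized polynomial algorithm with ratio $4-c\delta$.*

*Proof.* Solve the linear program and determine which case applies. Use plain drawing, the tilting of Lemma 5 or the tilting of Lemma 8 accordingly. In each case $\mathbb E\,ECR\le(4-\Omega(\delta))LP$, and (5) gives the ratio.

For fixed $k$ there are polynomially many jobs, nonempty classes and tilted windows. Since $\sum_jx_j$ is at most the number of faults, only polynomially many draws occur in these windows, except with exponentially small probability. Outside these windows only the first draw of each job matters.

The quantities $\sigma_f$, $\Gamma(f)$ and $L_j$ have explicit expressions of polynomial size. The joint law needed in Lemma 7 concerns at most $k$ variables and is obtained by inclusion–exclusion. Every sequence without repetitions costs at most an exponential factor more than $ECR^\star$. So computing and sampling with polynomially many bits adds less than $ECR^\star/k$ to the bound. □

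## 4 Comparison with the $p/c$ rule

The effect seen in Section 1.1 keeps the updated $p/c$ rule much closer to ratio 4.

**Proposition 1** *For every $k$, the worst-case ratio of the updated $p/c$ rule in $k$-troubleshooting is at least $(2-H_k/k)^2$.*

*Proof.* Take faults $f_1,\dots,f_k$, where $f_l$ has weight $2l-1$. One action of cost 1 solves them all. Action $A_l$ solves only $f_l$ and costs $(1-\varepsilon)(2l-1)/l^2$. When $f_1,\dots,f_l$ remain, their total weight is $l^2$, so $A_l$ has the highest $p/c$.

Take $M$ disjoint copies, and multiply the weights in copy $i$ by $i^{-2}$. The actions of cost 1 give $ECR^\star\le k^2H_M$. The rule uses the actions $A_l$ instead.

Let its step $t$ solve weight $p_t$ at cost $c_t$, and put $C_t=c_1+\dots+c_t$. Then
$$\sum_t\sqrt{p_tc_t}=\sqrt{1-\varepsilon}\,(2k-H_k)H_M,\qquad\sum_t\frac{c_t}{C_t}\le\ln M+O(1+\ln k).$$
By Cauchy–Schwarz,
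$$ECR=\sum_tp_tC_t\ge\frac{(1-\varepsilon)(2k-H_k)^2H_M^2}{\ln M+O(1+\ln k)}.$$
Let $M\to\infty$ and $\varepsilon\to0$. □

| Method | Worst-case ratio for large $k$ |
|---|---|
| Updated $p/c$ rule | at least $4-O(\ln k/k)$ |
| Tilted drawing | at most $4-c(\ln k)^{3/2}/\sqrt k$ |
| Any randomized polynomial method, unless NP $\subseteq$ BPP | at least $4-C(\ln k)^{3/2}/\sqrt k$ |

## 5 Conclusions

For a single fault and reliable actions, the NP-hardness result of [16] can be strengthened to hardness of approximation within $4-\Theta((\ln k)^{3/2}/\sqrt k)$, under randomized reductions. Unless NP $\subseteq$ BPP, only the constant in the second term can be improved. The algorithm explains the form of that term: fluctuations are worth $\sqrt{\ln k/k}$ on each of $\Theta(\ln k)$ time scales.

The results are asymptotic. Our constants require very large $k$, so the theorems give no information about $k=2$ or $k=3$, and the method is not intended for practical use. The lower bound extends to independent faults and to models that allow unreliable actions or questions. We claim the matching upper bound only in the setting of Definition 1.
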